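\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbf F}
\newcommand{\tF}{\tilde{\mathbf F}}
\newcommand{\bP}{\mathbf P}
\newcommand{\bG}{\mathbf G}
\newcommand{\bS}{\mathbf S}
\newcommand{\be}{\mathbf e}
\newcommand{\im}{\mathrm i}
\newcommand{\row}{\operatorname{row}}
\newcommand{\dz}[1]{\lVert #1\rVert_{\Z}}

\title{\textbf{Existence and Length of Finite Dependence in Dynamic Discrete Choice Models with Finite or Continuous States}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
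This paper strengthens the sufficient condition for 2-period finite dependence that Hao and Kasahara (2024) obtain for dynamic discrete choice models with finitely many states. With positive transition probabilities, their condition is also necessary. With arbitrary transition probabilities on $X$ states, finite dependence at a given horizon can be decided in polynomial time, and every stationary model whose states communicate has $X^2$-period finite dependence. The quadratic order cannot be improved. We then remove the discretization. When one of $D+1$ choices shifts an $n$-dimensional autoregression, a Diophantine inequality is necessary and sufficient for exact finite dependence to hold under every smooth positive innovation density. With Gaussian innovations, the shortest horizon is $\lfloor n/D\rfloor+1$ for almost all coefficients.
\end{abstract}

\section{Introduction}

In a dynamic discrete choice model, today's decision depends on expected payoffs over the whole future. Rust (1987) computes these expectations by solving the Bellman equation, and Hotz and Miller (1993) recover them from conditional choice probabilities (CCPs). Finite dependence, due to Altu\u{g} and Miller (1998) and Arcidiacono and Miller (2011), makes most of this calculation unnecessary. If two initial choices can be continued so that they lead to the same distribution of the state, all later payoffs cancel from their comparison. The researcher then needs no assumption about those later periods. The property also helps to identify the discount factor (Abbring and Daljord, 2020; Hao, Kasahara and Shimotsu, 2026).

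Most applications obtain finite dependence from a terminal or renewal choice. Arcidiacono and Miller (2019) allow signed weights on future choices and give a procedure for finding them.\footnote{Weights outside the unit interval are also used in a working paper by Gayle (n.d.).} Hao and Kasahara (2024) multiply each weight by the mass of the state at which it is used, which makes the problem linear. Their main result, Proposition 3, is a sufficient condition for the linear system to have a two-period solution when the state space is finite and transitions are stationary. Liu and Lin (2026) study the discount factor in binary models of this kind, building on An, Hu and Xiao (2021). They eliminate continuation values under a row-space condition of general order, and they observe that with $X$ states it holds by order $X-1$.

These results leave two questions open. The first is whether weights exist. A solution of the linear system must be divided by the mass of each state, and that mass can be zero. The second is whether finite dependence survives without a grid. Many finite models approximate a continuous process, and a bound of $X-1$ periods says nothing in the limit.

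This paper addresses both questions. Theorem \ref{thm:finite} shows that weights exist, with no rank or positivity condition, at every state of a stationary finite model that can be revisited after either initial choice. At most $X^2$ periods are needed. Some models need at least $(X-1)(X-2)/2$ periods, so the row-space condition can understate the horizon by a factor of order $X$. When all transition probabilities are positive, we show that the row-space condition is exact, and its two-period case is the condition of Hao and Kasahara. For any finite model, stationary or not, we give a polynomial-time algorithm that finds weights at a given horizon or proves that there are none.

Theorem \ref{thm:cont} treats a continuous state that follows a vector autoregression whose intercept depends on the choice. It gives a necessary and sufficient condition on the coefficients for finite dependence to hold under all smooth positive innovation densities. For almost all coefficients, $\lfloor n/D\rfloor+1$ periods suffice, where $n$ is the dimension of the state and $D+1$ is the number of choices. With Gaussian innovations, no representation of any form uses fewer periods. In particular, a binary choice that shifts a Gaussian AR(1) process has exact 2-period finite dependence for almost every autoregressive coefficient. It has no finite dependence at any horizon when that coefficient is rational and not an integer.

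Several tools come from other fields. The row-space condition is a form of Kalman's controllability condition (Kailath, 1980). The quadratic lower bound uses cycles of nearly equal length, an idea from Wielandt (1950). Lemma \ref{lem:diff} is a multivariate version of a formula of Meisters (1971), who writes the derivative of the Dirac measure on the line as a sum of two finite differences when the ratio of the steps is a non-Liouville irrational.

Section \ref{sec:model} sets out the model, and Section \ref{sec:weights} states the main results. Section \ref{sec:est} relates them to CCP estimation. Sections \ref{sec:entry} and \ref{sec:game} apply them to an entry/exit model and to games. Proofs are in the appendix.

\section{Dynamic discrete choice model}\label{sec:model}

\subsection{Baseline model}

At each date $t$, an infinitely lived agent with discount factor $\beta\in(0,1)$ observes $(x_t,\epsilon_t)$ and picks $d_t\in\mathcal D=\{0,\ldots,D\}$, where $D\ge1$.

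\begin{assumption}[Observed state]
The state space $\mathcal X$ carries a $\sigma$-finite measure. Given the history, $x_{t+1}$ has density $f_t(\cdot|x_t,d_t)$.
\end{assumption}

\begin{assumption}[Payoffs]
The payoff is $u_t(x_t,d_t)+\epsilon_t(d_t)$, where the functions $u_t$ are uniformly bounded. The vectors $\epsilon_t$ are i.i.d., are independent of current and past observed states, and have a positive density and a finite mean.
\end{assumption}

We use counting measure when $\mathcal X=\{1,\ldots,X\}$ and Lebesgue measure when $\mathcal X=\R^n$. Let $\F_{j,t}$ be the transition operator of choice $j$. Integrable functions multiply it on the left and bounded functions on the right, as row and column vectors do. Put $\tF_{j,t}=\F_{j,t}-\F_{0,t}$. In general, a tilde denotes a difference from choice $0$. We call the model \emph{stationary} if $f_t$ does not depend on $t$. Its payoffs may still vary over time.

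Let $V_t$ be the integrated value function, let $v_t(\cdot,j)=u_t(\cdot,j)+\beta\F_{j,t}V_{t+1}$, and let $\boldsymbol p_t(x)$ be the vector of CCPs. By Lemma 1 of Arcidiacono and Miller (2011), there are functions $\psi_j$, determined by the law of $\epsilon_t$, such that
\begin{equation}\label{eq:am}
V_t=u_t(\cdot,j)+\psi_j(\boldsymbol p_t)+\beta\F_{j,t}V_{t+1}\qquad\text{for every }j\in\mathcal D.
\end{equation}

\subsection{Finite dependence property}

Fix a date $t$, a state $x$, a choice $d\ne0$ and an integer $\rho\ge0$. Write $T=t+\rho$. For each initial choice $i\in\{0,d\}$ and each date $t<s\le T$, take real weights $w^i_s(y,j)$ with $\sum_jw^i_s(y,j)=1$. They generate the signed densities
\begin{equation}\label{eq:kappa}
\kappa^i_{t+1}=f_t(\cdot|x,i),\qquad
\kappa^i_{s+1}=\sum_{j\in\mathcal D}\big[\kappa^i_s\,w^i_s(\cdot,j)\big]\F_{j,s}.
\end{equation}
We require the products in brackets to be integrable, which is automatic when $\mathcal X$ is finite.

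\begin{definition}[$\rho$-period finite dependence]
The model has $\rho$-period finite dependence at $(t,x,d)$ if some weights give $\kappa^d_{T+1}=\kappa^0_{T+1}$ almost everywhere. It has $\rho$-period finite dependence if this holds at every $(t,x,d)$. The least such $\rho$, or $\infty$ if there is none, is the \emph{horizon} of the model.
\end{definition}

As in Definition 2 of Hao and Kasahara (2024), the weights may depend on the initial state and the initial choice. Each comparison of $d$ with $0$ has its own weights. Finite dependence at $\rho$ implies finite dependence at $\rho+1$, since both continuations can end with choice $0$.

Let $\varphi_s(y,j)=\kappa^d_s(y)w^d_s(y,j)-\kappa^0_s(y)w^0_s(y,j)$. Repeated use of \eqref{eq:am} gives
\begin{equation}\label{eq:rep}
\begin{split}
\tilde v_t(x,d)=\tilde u_t(x,d)&+\sum_{s=t+1}^T\beta^{s-t}\sum_{j\in\mathcal D}\int\varphi_s(y,j)\big[u_s(y,j)+\psi_j(\boldsymbol p_s(y))\big]dy\\
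&+\beta^{\rho+1}\int(\kappa^d_{T+1}-\kappa^0_{T+1})V_{T+1}\,dy .
\end{split}
\end{equation}
Finite dependence removes the last term.

\section{Solving the decision weights}\label{sec:weights}

\subsection{From the linear system to the weights}

Fix a reference rule that picks choice $j$ with probability $\nu_j$ in every state. Unless we say otherwise, it always picks $0$. Let $\bar\kappa^i_s$ be the densities \eqref{eq:kappa} under this rule, and put
\[
\bP_s=\sum_j\nu_j\F_{j,s},\qquad \bG_s=\bP_{s+1}\cdots\bP_T,\qquad \bG_T=\mathbf I.
\]
In terms of $m^i_{s,j}=\kappa^i_s\,[w^i_s(\cdot,j)-\nu_j]$, recursion \eqref{eq:kappa} is linear:
\begin{equation}\label{eq:linrec}
\kappa^i_{s+1}=\kappa^i_s\bP_s+\sum_{j=1}^Dm^i_{s,j}\tF_{j,s}.
\end{equation}
With $\check w=m^d-m^0$, the equality $\kappa^d_{T+1}=\kappa^0_{T+1}$ becomes
\begin{equation}\label{eq:L}
\tilde f_t(\cdot|x,d)\,\bG_t+\sum_{s=t+1}^T\sum_{j=1}^D\check w_{s,j}\,\tF_{j,s}\bG_s=0 .
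\end{equation}
This is the linear system of Hao and Kasahara (2024). We call a bounded function $\phi$ an \emph{obstruction} if
\[
\tF_{j,s}\bG_s\phi=0\quad\text{for all $j$ and all }t<s\le T,\qquad\text{but}\qquad \tilde f_t(\cdot|x,d)\bG_t\phi\ne0 .
\]

\begin{proposition}\label{prop:lin}
Fix $(t,x,d)$ and $\rho$.
\begin{enumerate}
\item[(a)] Finite dependence implies that \eqref{eq:L} has an integrable solution.
\item[(b)] If \eqref{eq:L} has an integrable solution with $\check w_{s,j}(y)=0$ whenever $\bar\kappa^0_s(y)\bar\kappa^d_s(y)=0$, then finite dependence holds.
\item[(c)] If there is an obstruction $\phi$, then finite dependence fails. Moreover, adding $\phi$ to the payoff of every choice at date $T+1$ changes $\tilde v_t(x,d)$ and changes no CCP after date $t$.
\end{enumerate}
\end{proposition}

By part (c), an obstruction rules out every formula for $\tilde v_t(x,d)$ in terms of the transitions, the payoffs up to date $T$ and the CCPs after date $t$. No other notion of weights can avoid it. Part (b) relies on using different weights after the two initial choices, as the next example shows.

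\begin{example}
Let $X=3$, $D=1$ and $\F_0=(\mathbf I+\mathbf J)/4$, where $\mathbf J$ is the matrix of ones. Obtain $\F_1$ by adding $b=(0,\frac18,-\frac18)$ to the first row. Since $b\F_0=b/4$, system \eqref{eq:L} is solvable with $\rho=1$, and part (b) gives 1-period finite dependence. Now start from $x=1$ and use the same weights after both choices. Because $b$ vanishes at the only state where the choice matters, $\kappa^1_s-\kappa^0_s=4^{t+1-s}b\neq0$ for all $s>t$.
\end{example}

\subsection{$\rho$-period finite dependence with finitely many states}

Let $\tF_s$ stack $\tF_{1,s},\ldots,\tF_{D,s}$ vertically, and let $\row(\cdot)$ denote the row space. In a stationary model, let $r=\operatorname{rank}\tF$ and let $\mathbf V$ be an orthogonal matrix whose first $r$ columns span $\row(\tF)$. Following Hao and Kasahara, partition
\[
\mathbf V^\top\F_0\mathbf V=\begin{bmatrix}\bS_{0,00}&\bS_{0,01}\\ \bS_{0,10}&\bS_{0,11}\end{bmatrix},\qquad \bS_{0,00}\in\R^{r\times r}.
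\]

\begin{proposition}[Positive transitions]\label{prop:pos}
Let $\mathcal X$ be finite and all transition probabilities be positive.
\begin{enumerate}
\item[(a)] Finite dependence at $(t,x,d)$ holds if and only if \eqref{eq:L} is solvable. Otherwise there is an obstruction. For any fixed $T$, all but at most $X-1$ dates $t\le T$ have $(T-t)$-period finite dependence at every $(x,d)$.
\item[(b)] A stationary model with $r\ge1$ has $\rho$-period finite dependence if and only if
\begin{equation}\label{eq:kalman}
\row(\tF\F_0^\rho)\subset\row(\tF)+\row(\tF\F_0)+\cdots+\row(\tF\F_0^{\rho-1}).
\end{equation}
For $\rho=2$ this is equivalent to $\bS_{0,01}\bS_{0,11}(\mathbf I-\bS_{0,01}^+\bS_{0,01})=0$, where $+$ denotes the Moore--Penrose inverse.
\item[(c)] The horizon of such a model is at most $X-r$. For each $1\le r\le X-1$, the bound is attained by a binary model in which the choice affects the transition in every state.
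\end{enumerate}
\end{proposition}

The two-period condition in (b) is that of Hao and Kasahara's Proposition 3. Condition \eqref{eq:kalman} and the bound $X-1$ appear in Section 3.4 of Liu and Lin (2026), and part (b) adds the equivalence with the existence of weights. Part (c) shows that stochastic, choice-dependent transitions on a finite set do not by themselves give 2-period finite dependence.

Zero transition probabilities are common. They arise whenever the state contains a lagged choice or a stock that moves in small steps. Let $q_i$ be the least number of periods in which the state can return to $x$ with positive probability, when $i$ is chosen at $x$ and later choices are unrestricted. We say that the states \emph{communicate} if each can be reached from every other under some choices.

\begin{theorem}[Arbitrary stationary transitions]\label{thm:finite}
Consider stationary models with $X$ states.
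\begin{enumerate}
\item[(a)] If $q_0$ and $q_d$ are finite, the model has $\rho$-period finite dependence at $(t,x,d)$ with $\rho=X\max(q_0,q_d)$. In particular, every model whose states communicate has $X^2$-period finite dependence.
\item[(b)] For every $X\ge4$ there is a binary model whose states communicate and whose horizon is at least $(X-1)(X-2)/2$.
\end{enumerate}
\end{theorem}

In the model of part (b), system \eqref{eq:L} is solvable with $\rho=X-1$ by the Cayley--Hamilton theorem. For $X\ge5$, however, such a solution needs the CCP of some state at a date when an agent starting from $x$ cannot be there. Some return condition is needed in part (a), since two choices that lead to different absorbing states never have finite dependence. We do not bound the horizon when $q_0$ or $q_d$ is infinite. Section \ref{sec:alg} decides those cases for each given $\rho$.

\subsection{$\rho$-period finite dependence with a continuous state}

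Call a density on $\R^n$ \emph{regular} if it is positive and infinitely differentiable, and all its partial derivatives are integrable.

\begin{assumption}[Autoregressive state]\label{as:var}
$\mathcal X=\R^n$ and $x_{t+1}=\Gamma x_t+a_{d_t}+\zeta_{t+1}$, where $\Gamma$ is invertible and $a_0=0$. The innovation $\zeta_{t+1}$ is independent of the history and has a regular density $\eta_t$.
\end{assumption}

The densities $\eta_t$ may change arbitrarily over time, which allows for time-varying intercepts and variances. Write $\dz{z}$ for the distance from $z\in\R$ to the nearest integer.

\begin{theorem}[Continuous state]\label{thm:cont}
Let Assumption \ref{as:var} hold.
\begin{enumerate}
\item[(a)] Fix $(t,x,d)$ and $\rho\ge1$. Finite dependence holds for all regular innovation densities if and only if there are constants $C$ and $N$ such that
\begin{equation}\label{eq:D}
\dz{\xi^\top\Gamma^\rho a_d}\le C(1+|\xi|)^N\max_{0\le k<\rho,\ 1\le j\le D}\dz{\xi^\top\Gamma^ka_j}\qquad\text{for all }\xi\in\R^n.
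\end{equation}
In that case \eqref{eq:L} is solved by convolutions $\check w_{s,j}=A_{s-t,j}*\bar\kappa^0_s$. The $A_{k,j}$ are compactly supported Schwartz distributions that do not depend on $t$, $x$ or the innovation densities.
\item[(b)] For Lebesgue-almost every $(\Gamma,a_1,\ldots,a_D)$, the model has $\rho^*$-period finite dependence, where
\[
\rho^*=\lfloor n/D\rfloor+1 .
\]
If, in addition, the characteristic functions of the innovations have no zeros, there is an obstruction at every $(t,x,d)$ for every $\rho<\rho^*$.
\item[(c)] Let $n=D=1$, $\Gamma=\gamma$ and $a_1\ne0$, and let the characteristic functions have no zeros. The horizon is $1$ if $\gamma$ is an integer, $2$ if $\gamma$ is a non-Liouville irrational, and $\infty$ if $\gamma$ is rational but not an integer.
\end{enumerate}
\end{theorem}

Here $\gamma$ is a non-Liouville irrational if there are $\varepsilon,N>0$ with $\dz{k\gamma}\ge\varepsilon|k|^{-N}$ for all integers $k\ne0$. Almost every real number has this property.

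The formula for $\rho^*$ has a simple explanation. Choices during the $\rho$ periods translate the terminal state by the $\rho D$ vectors $\Gamma^ka_j$. If $\rho D\le n$, these vectors typically generate a discrete group. A continuation value that is periodic with respect to this group affects none of those choices, but it does affect the initial one. If $\rho D>n$, the group is typically dense, and only constant functions are periodic. Inequality \eqref{eq:D} is the quantitative statement needed to turn this into exact cancellation.

Condition \eqref{eq:D} involves only the vectors $\Gamma^ka_j$. Suppose that the state includes exogenous variables, which may drive the other coordinates but are affected neither by them nor by the choice. These vectors then lie in the space of the endogenous coordinates, and part (b) holds with $n$ equal to the number of those coordinates.

\subsection{Computational details: an exact test for finite models}\label{sec:alg}

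Let $\mathcal X$ be finite, and fix $(t,x,d)$ and $\rho$. Treat the numbers $m^i_{s,j}(y)$ as unknowns. By \eqref{eq:linrec}, every $\kappa^i_s(y)$ is an affine function of them.
\begin{enumerate}
\item Let $\mathcal A$ be the affine set on which $\kappa^d_{T+1}=\kappa^0_{T+1}$.
\item If $\mathcal A$ is empty, stop. Otherwise look for an unmarked triple $(i,s,y)$, with $t<s\le T$, such that $\kappa^i_s(y)$ vanishes on all of $\mathcal A$. If there is none, stop.
\item Mark that triple, add the equations $m^i_{s,j}(y)=0$ for $j=1,\ldots,D$ to the definition of $\mathcal A$, and return to step 2.
\end{enumerate}

\begin{proposition}\label{prop:alg}
In any finite model, the procedure marks at most $2\rho X$ triples. Finite dependence at $(t,x,d)$ holds if and only if the final set $\mathcal A$ is nonempty. The test and the construction of the weights take a number of arithmetic operations that is polynomial in $X$, $D$ and $\rho$.
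\end{proposition}

\section{Estimation}\label{sec:est}

Suppose that $u_s(y,j)=z_s(y,j)^\top\theta$. Under finite dependence, \eqref{eq:rep} becomes $\tilde v_t(x,d)=\mathbf H_t(x,d)^\top\theta+h_t(x,d)$, where
\begin{align*}
\mathbf H_t(x,d)&=\tilde z_t(x,d)+\sum_{s=t+1}^T\beta^{s-t}\sum_j\int\varphi_s(y,j)z_s(y,j)\,dy,\\
h_t(x,d)&=\sum_{s=t+1}^T\beta^{s-t}\sum_j\int\varphi_s(y,j)\psi_j(\boldsymbol p_s(y))\,dy .
\end{align*}
With type-I extreme value shocks, this is a logit index with an offset. The two-step likelihood of Hao and Kasahara (2024) is therefore correctly specified at the horizons found above. Under Theorem \ref{thm:cont} with Gaussian innovations, the functions $\varphi_s$ have Gaussian tails, so the formula remains valid when payoffs and value functions grow at most exponentially.

These are statements about the population, with known transitions. The weights can be large and need not be continuous in the transition parameters. With a continuous state, they need not be bounded in $y$, although $\varphi_s$ is integrable. We do not study inference with estimated transitions.

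\section{The entry/exit model}\label{sec:entry}

The simulations of Hao and Kasahara (2024) use a binary model with state $(\omega_t,z_t,y_t)$. Here $y_t=d_{t-1}$, the exogenous process $z_t$ is independent of productivity $\omega_t$, and $\omega_t$ is a discretization of
\[
\omega_{t+1}=\gamma\omega_t+a\,d_t+\zeta_{t+1},\qquad\zeta_{t+1}\sim\mathcal N(\gamma_{0t},\sigma^2).
\]
If the model with state $\omega_t$ alone has $\rho$-period finite dependence, the full model has $(\rho+1)$-period finite dependence. Indeed, the same weights equalize the law of $(\omega,z)$, and one further choice of $0$ equalizes $y$.

Suppose that $\omega_t$ lies on a grid of $K$ points, its transition probabilities are positive, and the difference of its two transition matrices has rank $K-1$. Proposition \ref{prop:pos} then gives one period for $\omega_t$ and hence two for the full model. This agrees with their numerical findings. Without the grid the answer changes.

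\begin{proposition}\label{prop:entry}
Let $\omega_t$ be continuous, with $a\ne0$ and $0<|\gamma|<1$.
\begin{enumerate}
\item[(a)] The horizon of the full model is $3$ if $\gamma$ is a non-Liouville irrational and $\infty$ if $\gamma$ is rational.
\item[(b)] In the model with state $\omega_t$ alone and $\rho=1$, let $e^*$ be the infimum over $\check w$ of the $L^1$ norm of the left side of \eqref{eq:L}. Then
\[
2|\sin\pi\gamma|\,\vartheta\le e^*\le4\sum_{k\ge1}\vartheta^{k^2},\qquad \vartheta=\exp\{-2\pi^2\sigma^2(1+\gamma^2)/a^2\}.
\]
\end{enumerate}
\end{proposition}

Their design has $\gamma=0.9$, $a=0.5$ and $\sigma=1$. Its continuous version thus has no exact finite dependence at any horizon, although $e^*<10^{-61}$. The residual $e^*$ is numerically important only when the effect of the choice is large relative to the noise.

\section{Extension to dynamic game}\label{sec:game}

Consider a stationary game with $X$ states and independent private shocks, and fix a stationary Markov perfect equilibrium. Each player solves a single-agent problem with transition probabilities
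\[
\sum_{d^-}p(d^-|x)\,f(x'|x,d,d^-),
\]
where $d^-$ is the profile of the rivals' choices. At a given horizon, finite dependence can depend on which equilibrium is played (Arcidiacono and Miller, 2019). However, the shocks have full support, so every $p(d^-|x)$ is positive. The set of possible transitions is therefore the same in all equilibria, and Theorem \ref{thm:finite}(a) gives a condition on the primitives alone.

\begin{corollary}
If every state can be reached from every other under some sequence of action profiles, then every player has $X^2$-period finite dependence in every stationary Markov perfect equilibrium.
\end{corollary}

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
Part (a) is the derivation of \eqref{eq:L}.

(b) For $\lambda\in\R$, put $m^d=\lambda\check w$ and $m^0=(\lambda-1)\check w$, and define $\kappa^i_s$ by \eqref{eq:linrec}. Then
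\[
\kappa^d_s=\bar\kappa^d_s+\lambda g_s,\qquad\kappa^0_s=\bar\kappa^0_s+(\lambda-1)g_s,
\]
where $g_{t+1}=0$ and $g_{s+1}=g_s\bP_s+\sum_j\check w_{s,j}\tF_{j,s}$. By \eqref{eq:L}, $\kappa^d_{T+1}=\kappa^0_{T+1}$ for every $\lambda$.

For fixed $(i,s)$, the sets $\{y:\bar\kappa^i_s(y)>0,\ \kappa^i_s(y)=0\}$ are disjoint for different values of $\lambda$. By $\sigma$-finiteness, at most countably many have positive measure. Choose $\lambda$ so that these sets are null for all $(i,s)$. Then $m^i_{s,j}=0$ almost everywhere on $\{\kappa^i_s=0\}$. For $j\ge1$ define
\begin{equation}\label{eq:w}
w^i_s(y,j)=\nu_j+m^i_{s,j}(y)/\kappa^i_s(y),
\end{equation}
reading the ratio as $0$ when its denominator vanishes. Let $w^i_s(y,0)$ make the weights sum to one. These weights generate the $\kappa^i_s$ above, and the products in \eqref{eq:kappa} are integrable.

(c) Integrating \eqref{eq:L} against $\phi$ gives a contradiction, so finite dependence fails by (a). The change in payoffs raises $V_{T+1}$ by $\phi$ and does not affect CCPs from date $T+1$ on. Suppose that $V_{s+1}$ rises by $\beta^{T-s}\bG_s\phi$, where $t<s\le T$. Since $\F_{j,s}\bG_s\phi$ does not depend on $j$, every $v_s(\cdot,j)$ rises by $\beta^{T-s+1}\bG_{s-1}\phi$. Hence $\boldsymbol p_s$ is unchanged and $V_s$ rises by that amount. By backward induction, $\tilde v_t(x,d)$ changes by $\beta^{\rho+1}\tilde f_t(\cdot|x,d)\bG_t\phi\ne0$.
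\end{proof}

In the next two proofs, $Z$ is the space of row vectors whose entries sum to zero. It has dimension $X-1$ and is invariant under every transition matrix. Throughout, $\be_k$ is the $k$th unit vector.

\begin{proof}[Proof of Proposition \ref{prop:pos}]
(a) All $\bar\kappa^i_s$ are positive, so Proposition \ref{prop:lin} gives the equivalence. Fix $T$ and let $\mathcal E_t=\sum_{s=t}^T\row(\tF_s\bG_s)\subset Z$, with $\mathcal E_{T+1}=\{0\}$. System \eqref{eq:L} is solvable exactly when $\tilde f_t(\cdot|x,d)\bG_t\in\mathcal E_{t+1}$. If it is not, some $\phi$ is orthogonal to $\mathcal E_{t+1}$ but not to this vector, and $\phi$ is an obstruction. Solvability for every $(x,d)$ means $\mathcal E_t=\mathcal E_{t+1}$. A chain of subspaces of $Z$ has at most $X-1$ strict inclusions.

(b) In a stationary model $\bG_s=\F_0^{T-s}$, which gives \eqref{eq:kalman}. Write $\mathcal R_\rho$ for its right side, so that \eqref{eq:kalman} says $\mathcal R_{\rho+1}=\mathcal R_\rho$. We have $\mathcal R_{\rho+1}=\mathcal R_1+\mathcal R_\rho\F_0$ and $\mathcal R_1\mathbf V=\R^r\times\{0\}$. Therefore
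\[
\mathcal R_2\mathbf V=\R^r\times\row(\bS_{0,01}),\qquad
\mathcal R_3\mathbf V=\R^r\times\big[\row(\bS_{0,01})+\row(\bS_{0,01}\bS_{0,11})\big].
\]
These spaces agree exactly when $\row(\bS_{0,01}\bS_{0,11})\subset\row(\bS_{0,01})$. This is the stated equation, because $\bS_{0,01}^+\bS_{0,01}$ projects onto $\row(\bS_{0,01})$.

(c) The dimension of $\mathcal R_\rho\subset Z$ starts at $r$ and increases strictly until $\rho$ reaches the horizon. The horizon is thus at most $X-r$.

For sharpness, let $\mathbf C$ be the cyclic shift, with $\be_k\mathbf C=\be_{k+1}$, and let $\F_0=\mathbf C/2+\mathbf J/(2X)$. Let row $y$ of $\tF$ be $(\be_k-\be_{k+1})/(4X)$, where $k=\min(y,r)$. Both $\F_0$ and $\F_0+\tF$ are positive transition matrices. On $Z$ the matrix $\F_0$ acts as $\mathbf C/2$. Hence $\dim\mathcal R_\rho=\min(r+\rho-1,X-1)$, and the horizon is $X-r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
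(a) Set $t=0$, $q=\max(q_0,q_d)$, $\rho=Xq$ and $b=\tilde f(\cdot|x,d)\in Z$. Use the uniform reference rule, and let $\bP$ be its transition matrix. Call a date \emph{usable} if it equals $kq_0+lq_d$ for integers $k,l\ge1$. The two shortest return paths to $x$ can be concatenated in any order. Hence $\bar\kappa^0_s(x)>0$ and $\bar\kappa^d_s(x)>0$ at every usable date $s$.

Write $Z=Z_0\oplus Z_1$, where both spaces are invariant and $\bP$ is nilpotent on $Z_0$ and invertible on $Z_1$. Let $n_1=\dim Z_1$, and write $b=b_0+b_1$ accordingly. We claim that
\begin{equation}\label{eq:comb}
b_1+\sum_s\alpha_s\,b_1\bP^{-s}=0
\end{equation}
for some numbers $\alpha_s$, where $s$ runs over the usable dates up to $(n_1+1)q$. This is trivial if $b_1=0$. Otherwise define, for $h\ge1$,
\[
M_h=\operatorname{span}\{b_1\bP^{-kq_0-lq_d}:k,l\ge1,\ k+l\le h+1\}\subset Z_1 .
\]
Then $\dim M_1=1$ and $M_{h+1}=M_h+M_h\bP^{-q_0}+M_h\bP^{-q_d}$. The sequence is constant once two consecutive terms agree, so $M_{n_1+1}=M_{n_1}$. Thus $M_{n_1}$ is invariant under $\bP^{-q_0}$ and $\bP^{-q_d}$. Being finite-dimensional, it is also invariant under their inverses. It contains $b_1\bP^{-q_0-q_d}$ and hence contains $b_1$. This proves \eqref{eq:comb}.

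Every date in \eqref{eq:comb} satisfies $\rho-s\ge(X-1-n_1)q\ge\dim Z_0$. Therefore $b_0\bP^{\rho-s}=0$, and likewise $b_0\bP^\rho=0$. Multiplying \eqref{eq:comb} by $\bP^\rho$ gives
\[
b\bP^\rho+\sum_s\alpha_s\,b\bP^{\rho-s}=0 .
\]
Since $\be_x\tF_d=b$, this is \eqref{eq:L} with $\check w_{s,d}=\alpha_s\be_x$ and all other components zero. Proposition \ref{prop:lin}(b) now applies. If the states communicate, any successor of $x$ leads back to $x$ in at most $X-1$ steps, so $q\le X$.

(b) Let $L=X-2$, and call the states $1,\ldots,L,x,x'$. Under either choice, a state $k<L$ moves to $k+1$, state $L$ moves to $1$ or $x$ with equal probabilities, and $x'$ moves to $1$. At $x$, choice $0$ leads to $1$ and choice $1$ leads to $x'$. The states communicate.

Start at $x$ at date $0$, and let $y_s\in\{1,\ldots,L\}$ be congruent to $s$ modulo $L$. Take a feasible path of states that ends at $y_s$ at date $s$. Suppose that it spends $\ell$ of the dates $1,\ldots,s$ in $\{x,x'\}$. At the other dates it runs through $1,2,\ldots,L,1,2,\ldots$ in order, so $L$ divides $\ell$.

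Suppose that $\ell>0$, and let $h$ be the number of returns to $x$. Then $L\le\ell\le2h+1$. Each return follows at least $L$ consecutive dates in $\{1,\ldots,L\}$, and the path also ends in this set. Hence
\[
s\ge hL+\ell+1\ge L(L-1)/2+L+1=L(L+1)/2+1 .
\]
For $s\le L(L+1)/2$, the only path ending at $y_s$ is therefore the one with $\ell=0$. It begins with choice $0$ and never again visits a state where the choice matters. So $\kappa^0_s(y_s)>0=\kappa^1_s(y_s)$ for all weights. Finite dependence thus requires $\rho+1>L(L+1)/2$, that is, $\rho\ge(X-1)(X-2)/2$.
\end{proof}

For the continuous case, let $\hat g(\xi)=\int e^{-2\pi\im\xi^\top y}g(y)\,dy$, and let $\delta$ be the unit mass at $0$. Put $\tau_bg=g(\cdot-b)$ and $\Delta_b=\tau_b-1$. The operator $\Delta_b$ multiplies Fourier transforms by
\[
E_b(\xi)=e^{-2\pi\im\xi^\top b}-1,\qquad\text{and}\qquad4\dz{\xi^\top b}\le|E_b(\xi)|\le2\pi\dz{\xi^\top b}.
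\]

\begin{lemma}\label{lem:diff}
Let $b_1,\ldots,b_M,c\in\R^n$ satisfy $\dz{\xi^\top c}\le C(1+|\xi|)^N\max_l\dz{\xi^\top b_l}$ for all $\xi$. Then there are real, compactly supported distributions $B_l$ such that $\Delta_c\delta=\sum_l\Delta_{b_l}B_l$.
\end{lemma}

\begin{proof}
If $\xi$ is orthogonal to every $b_l$, then $\lambda\xi^\top c\in\Z$ for all real $\lambda$, so $\xi^\top c=0$. Thus $c$ lies in the span of the $b_l$. If this span is $\{0\}$, there is nothing to prove. Otherwise choose a basis of the span among the $b_l$. The hypothesis holds in the coordinates of this basis with a different $C$, and a solution in these coordinates pushes forward to $\R^n$. We may therefore assume that $b_l=\be_l$ for $l\le n$.

We first solve the periodic version of the equation. For $k\in\Z^n$, let $S(k)=\sum_l|E_{b_l}(k)|^2$ and
\[
\theta_l(k)=E_c(k)\overline{E_{b_l}(k)}/S(k),
\]
with $\theta_l(k)=0$ if $S(k)=0$. By hypothesis, $\theta_l$ grows at most polynomially, and $S(k)=0$ implies $E_c(k)=0$. Hence $E_c(k)=\sum_lE_{b_l}(k)\theta_l(k)$ for every $k$. Since $\theta_l(-k)=\overline{\theta_l(k)}$, the series $\Theta_l=\sum_k\theta_l(k)e^{2\pi\im k^\top y}$ defines a real periodic distribution.

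Choose a real $\chi\in C_c^\infty(\R^n)$ with $\sum_{k\in\Z^n}\tau_k\chi=1$, and set
\[
R=\Delta_c\delta-\sum_l\Delta_{b_l}(\chi\Theta_l).
\]
This distribution has compact support. We have $\sum_k\tau_k(\chi\Theta_l)=\Theta_l$, and Poisson summation gives $\sum_k\tau_k\delta=\sum_ke^{2\pi\im k^\top y}$. All Fourier coefficients of $\sum_k\tau_kR$ therefore vanish, so $\sum_k\tau_kR=0$.

Put $R_k=\chi\,\tau_{-k}R$. Only finitely many of these are nonzero. They satisfy $\sum_kR_k=0$ and $\sum_k\tau_kR_k=R$, so $R=\sum_k\Delta_kR_k$. Finally, $\Delta_{k+k'}=\Delta_k\tau_{k'}+\Delta_{k'}$ and $\Delta_{-k}=-\Delta_k\tau_{-k}$. These identities express each $\Delta_kR_k$ as a finite sum of terms $\Delta_{\be_l}B$ with $B$ real and compactly supported. Substituting into the definition of $R$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Write $c=\Gamma^\rho a_d$, $b_{s,j}=\Gamma^{T-s}a_j$ and $\xi_s=(\Gamma^\top)^{T-s}\xi$. Let $\mu(\xi)$ be the maximum in \eqref{eq:D}, which is the maximum of $\dz{\xi^\top b_{s,j}}$ over $t<s\le T$ and $j$. Put $\mu=0$ if $\rho=0$.

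The Fourier transform of $g\F_{j,s}$ is $\hat g(\Gamma^\top\xi)e^{-2\pi\im\xi^\top a_j}\hat\eta_s(\xi)$. Let $W_{s,j}$ be the transform of $\check w_{s,j}$, and put $\Pi_s(\xi)=\prod_{l=s}^T\hat\eta_l(\xi_l)$. Then \eqref{eq:L} is equivalent to
\begin{equation}\label{eq:four}
E_c(\xi)K(\xi)+\sum_{s,j}E_{b_{s,j}}(\xi)\,W_{s,j}(\xi_{s-1})\,\Pi_s(\xi)=0\qquad\text{for all }\xi .
\end{equation}
Here $K$ is the transform of $\bar\kappa^0_{T+1}$. For $t<s\le T$ it satisfies
\begin{equation}\label{eq:K}
K(\xi)=e^{-2\pi\im\xi^\top\Gamma^{\rho+1}x}\,\Pi_t(\xi)=\widehat{\bar\kappa^0_s}(\xi_{s-1})\,\Pi_s(\xi).
\end{equation}

\emph{Sufficiency in (a).} Lemma \ref{lem:diff} gives $E_c=\sum_{s,j}E_{b_{s,j}}\hat B_{s,j}$. Let $A_{s-t,j}$ be the image of $-B_{s,j}$ under the linear map $\Gamma^{-(T-s+1)}$, so that $\hat A_{s-t,j}(\xi_{s-1})=-\hat B_{s,j}(\xi)$. Put $\check w_{s,j}=A_{s-t,j}*\bar\kappa^0_s$.

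A compactly supported distribution is a finite sum of derivatives of compactly supported continuous functions. All derivatives of $\bar\kappa^0_s$ are integrable, because it is the convolution of $\eta_{s-1}$ with a probability measure. Hence $\check w_{s,j}$ is integrable. By \eqref{eq:K}, the left side of \eqref{eq:four} equals $K\,(E_c-\sum_{s,j} E_{b_{s,j}}\hat B_{s,j})=0$. The densities $\bar\kappa^i_s$ are positive, so Proposition \ref{prop:lin}(b) gives finite dependence.

\emph{Necessity in (a).} Under finite dependence, \eqref{eq:four} holds with bounded functions $W_{s,j}$. Thus, for some $C'$,
\begin{equation}\label{eq:nec}
\dz{\xi^\top c}\,|K(\xi)|\le C'\mu(\xi)\qquad\text{for all }\xi .
\end{equation}
Suppose that \eqref{eq:D} fails. For each integer $N\ge1$ we can then choose $\xi^{(N)}$ such that, with $\Lambda_N=2(1+|\xi^{(N)}|)$,
\[
\dz{c^\top\xi^{(N)}}>N\Lambda_N^{N(\rho+1)}\mu(\xi^{(N)}).
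\]
Let $\eta$ be the mixture of the laws $\mathcal N(0,\Lambda_N^{-2}\mathbf I)$ with probabilities proportional to $\Lambda_N^{-N}$. Since $\Lambda_N\ge2$, we have $\sum_N\Lambda_N^{-N}\le1$. A derivative of order $k$ of the $N$th component has $L^1$ and supremum norms $O(\Lambda_N^{k+n})$, and $\sum_N\Lambda_N^{k+n-N}<\infty$. So $\eta$ is regular.

Use $\eta$ at every date. For all $z$ and $N$ we have $\hat\eta(z)\ge\Lambda_N^{-N}\exp(-2\pi^2|z|^2/\Lambda_N^2)$. By \eqref{eq:K}, $|K(\xi^{(N)})|\ge\varepsilon\Lambda_N^{-N(\rho+1)}$, where $\varepsilon>0$ depends only on $\Gamma$ and $\rho$. At $\xi^{(N)}$, the left side of \eqref{eq:nec} is therefore strictly greater than $\varepsilon N\mu(\xi^{(N)})$. This contradicts \eqref{eq:nec} once $N\ge C'/\varepsilon$.

\emph{Obstructions.} Let $\rho\ge0$, and suppose that the characteristic functions have no zeros. Suppose also that some $\xi$ satisfies
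\begin{equation}\label{eq:obs}
\mu(\xi)=0\qquad\text{and}\qquad\xi^\top c\notin\Z .
\end{equation}
For $\phi(y)=e^{-2\pi\im\xi^\top y}$, the function $\tF_{j,s}\bG_s\phi$ contains the factor $E_{b_{s,j}}(\xi)=0$, while $\tilde f_t(\cdot|x,d)\bG_t\phi=E_c(\xi)K(\xi)\ne0$. The real or the imaginary part of $\phi$ is thus an obstruction. Note also that if $\phi$ is an obstruction for $\rho\ge1$, then $\bP_T\phi$ is one for $\rho-1$.

\emph{Part (b).} List $a_1,\ldots,a_D,\Gamma a_1,\ldots,\Gamma a_D,\ldots$ as $g_1,g_2,\ldots$, so that $g_{l+D}=\Gamma g_l$. Let $Q$ be the matrix with columns $g_1,\ldots,g_n$. The polynomial map $(\Gamma,a_1,\ldots,a_D)\mapsto(g_1,\ldots,g_{n+D})$ takes $\{\det Q\ne0\}$ onto the set of all tuples whose first $n$ vectors are independent. It has the smooth inverse
\[
a_j=g_j,\qquad\Gamma=(g_{D+1},\ldots,g_{D+n})Q^{-1}.
\]
In particular $\det Q$ is a nonzero polynomial, and null sets correspond under the map. Put $\rho_0=\lfloor n/D\rfloor$. For almost all coefficients, $\Gamma$ and $Q$ are invertible and the following hold.
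\begin{enumerate}
\item[(i)] The vector $\alpha=Q^{-1}g_{n+1}$ satisfies $\dz{k^\top\alpha}\ge\varepsilon|k|^{-n-1}$ for some $\varepsilon>0$ and all $k\in\Z^n\setminus\{0\}$.
\item[(ii)] For no $d\in\{1,\ldots,D\}$ is $g_{\rho_0D+d}$ an integer combination of $g_1,\ldots,g_{\rho_0D}$.
\end{enumerate}
For (i), the points $\alpha$ of a unit cube that violate the bound for a given $\varepsilon$ have measure at most $2\varepsilon\sum_{k\ne0}|k|^{-n-1}$, which tends to zero with $\varepsilon$. For (ii), we have $\rho_0D+d\le n+D$, so $g_{\rho_0D+d}$ is a free coordinate, and it need only avoid a countable set.

Take $\rho=\rho_0+1$. Then $\rho D\ge n+1$, so $g_1,\ldots,g_{n+1}$ all enter $\mu$. Write $Q^\top\xi=k+z$ with $k\in\Z^n$ and $|z|_\infty\le\mu(\xi)$. If $k=0$, then $\dz{\xi^\top c}\le|Q^{-1}c|_1\,\mu(\xi)$. If $k\ne0$, then
\[
\varepsilon|k|^{-n-1}\le\dz{k^\top\alpha}\le\dz{\xi^\top g_{n+1}}+|z^\top\alpha|\le(1+|\alpha|_1)\,\mu(\xi).
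\]
In this second case $(1+|\xi|)^{n+1}\mu(\xi)$ is bounded below by a positive constant, while $\dz{\xi^\top c}\le1/2$. So \eqref{eq:D} holds with $N=n+1$ for every $d$, and part (a) gives finite dependence.

Now take $\rho=\rho_0$, and write $c=g_{\rho_0D+d}=\sum_{l\le n}c_lg_l$. By (ii), there are two cases. If $c_l\notin\Z$ for some $l\le\rho_0D$, define $\xi$ by $Q^\top\xi=\be_l$. If $c_l\ne0$ for some $l>\rho_0D$, define $\xi$ by $Q^\top\xi=\be_l/(2c_l)$. In both cases \eqref{eq:obs} holds, so there is an obstruction for every $\rho\le\rho_0$.

\emph{Part (c).} The horizon is positive because $a_1\ne0$. If $\gamma$ is an integer, then $\dz{\gamma z}\le|\gamma|\dz{z}$, so \eqref{eq:D} holds with $\rho=1$. If $\gamma$ is a non-Liouville irrational, the argument for (b), with $\alpha=\gamma$ and exponent $N$, gives \eqref{eq:D} with $\rho=2$. Also, $\xi=1/a_1$ satisfies \eqref{eq:obs} with $\rho=1$. Finally, let $\gamma=p/q$ in lowest terms, with $q\ge2$. For any $\rho\ge1$, take $\xi=q^{\rho-1}/a_1$. Then $\xi\gamma^ka_1\in\Z$ for $k<\rho$, and $\xi\gamma^\rho a_1=p^\rho/q\notin\Z$. So \eqref{eq:obs} holds for every $\rho\ge1$.
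\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:alg}]
Call a point of the initial set $\mathcal A$ \emph{admissible} if $m^i_{s,j}(y)=0$ for all $j$ whenever $\kappa^i_s(y)=0$. By \eqref{eq:linrec} and \eqref{eq:w}, finite dependence holds exactly when an admissible point exists. Step 3 never removes an admissible point, and there are only $2\rho X$ triples. Hence the procedure stops, and an empty final set rules out finite dependence.

Suppose that the final set is nonempty, and write it as $m^{(0)}+\operatorname{span}\{m^{(1)},\ldots,m^{(h)}\}$ with $h\le2\rho XD$. For each unmarked triple, $\kappa^i_s(y)$ is an affine function that does not vanish identically on this set. Along the curve $m^{(0)}+\sum_{k=1}^h\lambda^km^{(k)}$, it is a nonzero polynomial in $\lambda$ of degree at most $h$. One of the integers $\lambda=0,\ldots,2\rho Xh$ therefore makes all these functions nonzero. The resulting point is admissible, because $m$ vanishes at the marked triples. Every step is Gaussian elimination or polynomial evaluation on an input of polynomial size.
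\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:entry}]
(a) The upper bound follows from Theorem \ref{thm:cont}(c) and the observation at the start of Section \ref{sec:entry}. For the lower bounds, let $\xi$ satisfy \eqref{eq:obs} for $\rho$ periods in the model with state $\omega_t$. Put $\phi'(\omega,z,y)=\exp\{-2\pi\im\xi(\omega-ay)/\gamma\}$. For both choices $j$,
\[
\F_{j,T+1}\phi'=\hat\eta_{T+1}(\xi/\gamma)\,e^{-2\pi\im\xi\omega},
\]
and the constant factor is nonzero. So the real or the imaginary part of $\phi'$ is an obstruction for $\rho+1$ periods in the full model. The proof of Theorem \ref{thm:cont}(c) supplies such a $\xi$ for $\rho=1$ when $\gamma$ is irrational, and for every $\rho\ge1$ when $\gamma$ is rational.

(b) By \eqref{eq:four}, the Fourier transform of the left side of \eqref{eq:L} at $\xi=1/a$ has modulus $2|\sin\pi\gamma|\vartheta$ for every $\check w$. This gives the lower bound.

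By the Hahn--Banach theorem, $e^*$ is the supremum of $\tilde f_t(\cdot|x,1)\bG_t\phi$ over functions with $|\phi|\le1$ and $\tF_{1,t+1}\phi=0$. Convolution with a Gaussian density is injective on $L^\infty$, so such a $\phi$ has period $a$ almost everywhere. Its Fourier coefficients satisfy $|\phi_k|\le1$. Its expectation under a normal law with mean $\bar\omega$ and variance $\sigma^2(1+\gamma^2)$ is $\sum_{k\in\Z}\phi_ke^{2\pi\im k\bar\omega/a}\vartheta^{k^2}$. The quantity $\tilde f_t(\cdot|x,1)\bG_t\phi$ is a difference of two such expectations. The terms with $k=0$ cancel, which gives the upper bound.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Abbring, J. H., and \O. Daljord (2020): ``Identifying the Discount Factor in Dynamic Discrete Choice Models,'' \emph{Quantitative Economics}, 11, 471--501.
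\item Altu\u{g}, S., and R. A. Miller (1998): ``The Effect of Work Experience on Female Wages and Labour Supply,'' \emph{Review of Economic Studies}, 65, 45--85.
\item An, Y., Y. Hu, and R. Xiao (2021): ``Dynamic Decisions under Subjective Expectations: A Structural Analysis,'' \emph{Journal of Econometrics}, 222, 645--675.
\item Arcidiacono, P., and R. A. Miller (2011): ``Conditional Choice Probability Estimation of Dynamic Discrete Choice Models with Unobserved Heterogeneity,'' \emph{Econometrica}, 79, 1823--1867.
\item Arcidiacono, P., and R. A. Miller (2019): ``Nonstationary Dynamic Models with Finite Dependence,'' \emph{Quantitative Economics}, 10, 853--890.
\item Gayle, W.-R. (n.d.): ``CCP Estimation of Dynamic Discrete/Continuous Choice Models with Generalized Finite Dependence and Correlated Unobserved Heterogeneity,'' working paper.
\item Hao, Y., and H. Kasahara (2024): ``Conditional Choice Probability Estimation of Dynamic Discrete Choice Models with 2-period Finite Dependence,'' arXiv:2405.12467.
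\item Hao, Y., H. Kasahara, and K. Shimotsu (2026): ``Semiparametric Identification of the Discount Factor and Payoff Function in Dynamic Discrete Choice Models,'' arXiv:2507.19814.
\item Hotz, V. J., and R. A. Miller (1993): ``Conditional Choice Probabilities and the Estimation of Dynamic Models,'' \emph{Review of Economic Studies}, 60, 497--529.
\item Kailath, T. (1980): \emph{Linear Systems}, Prentice-Hall.
\item Liu, H., and Z. Lin (2026): ``Identifying the Discount Factor in Dynamic Discrete Choice with Backward Autoregressions,'' arXiv:2611.35350.
\item Meisters, G. H. (1971): ``Translation-Invariant Linear Forms and a Formula for the Dirac Measure,'' \emph{Journal of Functional Analysis}, 8, 173--188.
\item Rust, J. (1987): ``Optimal Replacement of GMC Bus Engines: An Empirical Model of Harold Zurcher,'' \emph{Econometrica}, 55, 999--1033.
\item Wielandt, H. (1950): ``Unzerlegbare, nicht negative Matrizen,'' \emph{Mathematische Zeitschrift}, 52, 642--648.
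\end{list}

\end{document}
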